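\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{The Exact Worst-Case Value of a Forecast Window for Real-Time Scheduling of Convex Charging Requests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Short-term forecasts are widely used in real-time electric vehicle (EV) charging. This paper determines the best worst-case guarantee that a forecast of a given length can support. Each request has a compact convex set of nonnegative charging profiles on any number of feeders and spans at most $r+1$ slots. An error-free window of $w$ slots reveals the coming requests and the supply costs during their stays. We ask by what factor $\kappa$ the supply must be enlarged for an online policy to match the offline cost on every input. For every family of finite, nondecreasing convex costs, we prove that $\kappa$ suffices if and only if a martingale maximal inequality holds with constant $\kappa$ for some moving average of length $w$. For quadratic costs and $w=mr$ with integer $m$, the optimal factor and the optimal competitive ratio both equal $\sec^2(\pi/(4m+2))$. They are attained by a Lyapunov-type algorithm with a complex-valued virtual queue and no tuning parameter. For costs $cx+bx^\gamma/\gamma$ with fixed $\gamma>1$, the optimal factor is $1+(\gamma\pi^2/32+o(1))(r/w)^2$ as $w/r\to\infty$. For arbitrary convex costs with hard capacities, it is exactly $1+r/w$. The last two laws also hold for ordinary EVs on a single feeder.
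\end{abstract}

\section*{Nomenclature}

\subsection{Sets}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$X_k,Z_k$}]
\item[$\mathcal K_v$] Feasible profiles of request $v$.
\item[$\mathcal F$] Family of admissible supply costs.
\item[$\mathcal P_\gamma$] Costs $cx+bx^\gamma/\gamma$ with $b,c\ge0$.
\end{IEEEdescription}

\subsection{Parameters}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$X_k,Z_k$}]
\item[$r,w$] Longest deferral and forecast window, in slots.
\item[$L$] The number $w+r-1$.
\item[$\tau_v$] Arrival slot of request $v$.
\item[$\kappa$] Supply augmentation factor.
\item[$g_k$] Averaging weights.
\item[$q$] Conjugate exponent $\gamma/(\gamma-1)$.
\end{IEEEdescription}

\subsection{Variables}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$X_k,Z_k$}]
\item[$p_v,x_e$] Profile of request $v$ and load on resource $e$.
\item[$M_k,\mu_j$] Price sequence and its moving averages.
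\item[$X_k,Z_k$] Virtual queues of a resource.
\end{IEEEdescription}

\section{Introduction}

An aggregator of electric vehicles (EVs) can move charging to the hours when supply is cheap or plentiful. Since the vehicles share that supply, the right schedule for one of them depends on others that have not yet arrived. Forecasts reveal some of these arrivals. An operator who can invest in either a longer forecast or a larger grid connection needs to know how much of one replaces the other.

Existing guarantees fall into two groups according to the information they use. The first group uses no forecast. It includes Lyapunov optimization \cite{Neely}, online speed scaling \cite{YDS}, and online allocation with convex production costs, for which Huang and Kim \cite{HK} found the optimal competitive ratios. Extra capacity as a substitute for knowledge of the future was proposed in \cite{KP} and studied for EV charging in \cite{sLLF}.

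The second group uses information about the future. Averaging fixed-horizon plans gives a ratio of $1+O(1/w)$ for load balancing with switching costs \cite{AFHC}. Regret decays exponentially in $w$ for smooth and strongly convex problems \cite{LQL}. Charging costs, however, depend only on the total load and are not strongly convex in the individual schedules. Untrusted workload predictions were studied for speed scaling in \cite{Bamas}. Feng and Niazadeh \cite{FN} obtained the exact value of batching in bipartite allocation, where the input arrives in a fixed number of stages rather than through a sliding window.

Huang, Chen, Chen and Wierman \cite{HCCW} recently connected the two groups. They placed virtual queues inside a receding horizon and implemented the equally weighted average of the last $w$ plans. Their bound on the cost gap is $B/(wV)$, where $V$ is a penalty parameter. With their queue bounds, $B$ itself contains a term proportional to $wV$, so this bound does not vanish as the window grows. Their work leaves two questions open: how much can any policy gain from $w$ slots of forecast, and how should overlapping plans be combined to obtain that gain?

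This paper answers both questions in the worst case, for error-free forecasts and requests coupled through convex supply costs. It makes three contributions.

\begin{enumerate}
\item \emph{An exact characterization.} For convex requests on any number of feeders and every family of finite, nondecreasing convex costs, we determine the supply needed to match the offline cost. It is the best constant in a Doob-type inequality for moving averages of a martingale, minimized over the weights. This holds for all $w$ and $r$.
\item \emph{An optimal algorithm.} For quadratic costs and $w=mr$, the constant is $\sec^2(\pi/(4m+2))$. This is also the optimal competitive ratio without extra supply in the same request model. It is attained by a sine-weighted average of plans, each of which solves a quadratic program.
\item \emph{Sharp laws for ordinary EVs.} On a single feeder, the required factor is exactly $1+r/w$ for convex costs with hard capacities. It is $1+(\gamma\pi^2/32+o(1))(r/w)^2$ for time-varying prices plus congestion costs of fixed degree $\gamma>1$, as $w/r\to\infty$.
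\end{enumerate}

The closest method is that of Kesselheim, Molinaro, Patton and Singla \cite{KMPS}, who derive online guarantees from the minimax theorem, posterior means of the offline optimum, and martingale maximal inequalities. Our sufficiency proof follows that approach. The additions here are the averaging of posteriors across the forecast window, the converse showing that this averaging loses nothing, and the evaluation of the resulting constants. The conversion of martingale inequalities into deterministic strategies appears in \cite{ABPST,FRS}, and it guides the design of our virtual queues.

Section \ref{sec:model} sets up the model. Section \ref{sec:frame} gives the characterization and the algorithm. Section \ref{sec:case} works out the single-feeder cases, and Section \ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Charging Scheduling Model}
\label{sec:model}

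\subsection{Offline Problem}

There are slots $t=1,2,\dots$ and finitely many feeders. A \emph{resource} $e$ is a pair consisting of a slot and a feeder. Fix an integer $r\ge1$. An instance has finitely many requests. Request $v$ arrives in slot $\tau_v$ and must receive a profile $p_v=(p_v(e))_e$ from a nonempty compact convex set $\mathcal K_v$. All profiles in $\mathcal K_v$ are nonnegative and vanish outside the slots $\tau_v,\dots,\tau_v+r$.

A request may describe a fleet with a choice of stations. The basic special case is an \emph{EV instance}, which has one feeder and the vehicle constraints of \cite{HCCW}:
\begin{equation}
\begin{gathered}
0\le p_v(t)\le P_v\ \ (t\in\mathcal U_v),\qquad p_v(t)=0\ \ (t\notin\mathcal U_v),\\
E_v^{\rm req}\le\textstyle\sum_t p_v(t)\le E_v^{\max}.
\end{gathered}
\end{equation}
Here $\mathcal U_v$ is a parking interval of at most $r+1$ slots starting at $\tau_v$. Efficiency and slot length are absorbed into the units.

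Each resource has a cost $f_e$ from a family $\mathcal F$ of nondecreasing convex functions on $[0,\infty)$ with $f(0)=0$. Costs are finite except in Theorem \ref{thm:hard}. The offline problem is
\begin{equation}
\textbf{P1:}\quad \OPT=\min_{p_v\in\mathcal K_v}\sum_e f_e(x_e),\qquad x_e=\sum_v p_v(e).
\end{equation}
We write $p_v^\circ$ and $x_e^\circ$ for an optimal solution. For $\gamma>1$, let
\begin{equation}
\mathcal P_\gamma=\{cx+bx^\gamma/\gamma:\ b,c\ge0\}.
\end{equation}
The family $\mathcal P_2$ covers prices that rise linearly with load, as well as quadratic valley filling \cite{GTL}. The offline problem in \cite{HCCW} has $b=0$, in which case the vehicles do not interact.

\subsection{Forecasts and Supply Augmentation}

Fix an integer $w\ge1$ and put $L=w+r-1$. In slot $t$, an online policy knows the feeders, all requests with $\tau_v\le t+w-1$, and the costs of all slots up to $t+L$. The latter are the slots that visible requests may use. The policy then fixes the charging in slot $t$. Every request must end up with a profile in $\mathcal K_v$. No statistical assumption is made on the input.

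All our lower bounds hold even if every cost is announced in advance. If arrivals and prices share one window of $W>r$ slots, the available information lies between that of our model with $w=W-r$ and with $w=W$.

A supply enlarged by a factor $\kappa\ge1$ offers $\kappa$ times as much energy at each marginal price. Its cost is
\begin{equation}
f^\kappa(x)=\kappa f(x/\kappa).
\end{equation}
We call $\kappa$ \emph{achievable} if some online policy satisfies
\begin{equation}
\label{eq:ach}
\sum_e f_e^\kappa(x_e)\le\OPT
\end{equation}
on every instance. Let $\kappa^\star(\mathcal F)$ be the infimum of the achievable factors. Let $\kappa^\star_{\rm EV}(\mathcal F)\le\kappa^\star(\mathcal F)$ be the same quantity for EV instances. Randomization does not help, because by convexity the mean of a randomized policy is feasible and costs no more.

\section{Optimal Use of the Forecast}
\label{sec:frame}

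\subsection{Characterization by a Maximal Inequality}

Let $g=(g_0,\dots,g_{w-1})$ be a probability vector. The moving averages of a sequence $M_0,\dots,M_L$ are
\begin{equation}
\label{eq:mu}
\mu_j=\sum_{k=0}^{w-1}g_kM_{j+k},\qquad j=0,\dots,r.
\end{equation}
One may read $M_0,\dots,M_L$ as successive estimates of the price of one resource. Requests from $r+1$ arrival slots compete for that resource, and each is planned $w$ times. Then $\mu_j$ is the average price seen by the $j$th of these arrival slots.

Write $f^*(\lambda)=\sup_{x\ge0}(\lambda x-f(x))$, and note that $(f^\kappa)^*=\kappa f^*$. All martingales below are defined on finite probability spaces.

\begin{theorem}[Exact Value of a Forecast]
\label{thm:main}
Let $\mathcal F$ be any family of finite, nondecreasing convex costs vanishing at zero, and let $w,r\ge1$. A factor $\kappa\ge1$ is achievable if and only if there is a probability vector $g$ such that
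\begin{equation}
\label{eq:doob}
\E f^*\Big(\max_{0\le j\le r}\mu_j\Big)\le\kappa\,\E f^*(M_L)
\end{equation}
for every $f\in\mathcal F$ and every nonnegative martingale $M_0,\dots,M_L$.
\end{theorem}

Appendix \ref{app:main} gives the proof. The theorem reduces an optimization over all online policies to the choice of $w$ weights in an inequality about one scalar process. Its sufficiency part is an existence statement. Its necessity part uses many feeders and general convex requests. Explicit algorithms and lower bounds for ordinary EVs are developed below.

\begin{corollary}[Optimal Competitive Ratio]
\label{cor:ratio}
For $\mathcal F=\mathcal P_\gamma$, condition \eqref{eq:doob} is equivalent to
\begin{equation}
\label{eq:doobq}
\E\max_j\mu_j^q\le\kappa\,\E M_L^q,\qquad q=\gamma/(\gamma-1),
\end{equation}
for all nonnegative martingales. Without extra supply, the optimal competitive ratio for convex requests and costs in $\mathcal P_\gamma$ is $\kappa^\star(\mathcal P_\gamma)^{\gamma-1}$.
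\end{corollary}

\begin{proof}
The single cost $x^\gamma/\gamma$ turns \eqref{eq:doob} into \eqref{eq:doobq}. Conversely, if $b>0$, then $f^*(\lambda)$ is a multiple of $((\lambda-c)^+)^q$. Apply \eqref{eq:doobq} to the martingale with terminal value $(M_L-c)^+$, which dominates $M_k-c$. If $b=0$, the right side of \eqref{eq:doob} is finite only when $M_L\le c$, and then both sides vanish.

Since $f\le\kappa^{\gamma-1}f^\kappa$ on $\mathcal P_\gamma$, a policy satisfying \eqref{eq:ach} is $\kappa^{\gamma-1}$-competitive. Conversely, a $\kappa^{\gamma-1}$-competitive policy satisfies \eqref{eq:ach} for the single cost $x^\gamma/\gamma$. Theorem \ref{thm:main} then gives \eqref{eq:doobq} for some $g$, so $\kappa$ is achievable for $\mathcal P_\gamma$.
\end{proof}

For $w=1$, \eqref{eq:doobq} is Doob's inequality. Its constant $\gamma^q$ for unrestricted $r$ agrees with the ratio found in \cite{HK} for welfare maximization. A forecast lowers the constant by smoothing the martingale before the maximum is taken.

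\subsection{Virtual Queues for Quadratic Costs}

We first reduce the design problem to $r=1$.

\begin{lemma}[Blocks]
\label{lem:block}
Let $m=\lfloor w/r\rfloor\ge1$. A policy that achieves $\kappa$ with window $m$ and deferral $1$ yields one that achieves $\kappa$ with window $w$ and deferral $r$.
\end{lemma}

\begin{proof}
Treat each block of $r$ consecutive slots as one slot with $r$ times as many feeders. A request uses only its arrival block and the next one. At the start of block $J$, the forecast shows the requests of all blocks up to $J+m-1$ and the costs of all blocks up to $J+m$.
\end{proof}

Now take $r=1$ and $w=m$. Set
\begin{equation}
\label{eq:sine}
\begin{gathered}
\alpha=\frac{\pi}{4m+2},\qquad \kappa=\sec^2\alpha,\\
g_k=2\tan\alpha\,\sin(2(k+1)\alpha),\quad 0\le k<m.
\end{gathered}
\end{equation}
These weights increase with $k$. They telescope to
\begin{equation}
\sum_{i\ge k}g_i=\frac{\cos((2k+1)\alpha)}{\cos\alpha},\qquad -1\le k\le m,
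\end{equation}
so they sum to one. For a real sequence $M_0,\dots,M_m$, define the complex virtual queue
\begin{equation}
\label{eq:Z}
Z_k=Z_{k-1}+\ee^{2\ii k\alpha}(M_k-M_{k-1}),
\end{equation}
with $Z_{-1}=M_{-1}=0$. Summation by parts in \eqref{eq:mu} gives
\begin{equation*}
\mu_0=\frac{\Re(\ee^{\ii\alpha}Z_m)}{\cos\alpha},\qquad
\mu_1=\frac{\Re(\ee^{-\ii\alpha}Z_m)}{\cos\alpha},
\end{equation*}
and therefore
\begin{equation}
\label{eq:key}
\max(|\mu_0|,|\mu_1|)\le\sqrt\kappa\,|Z_m|.
\end{equation}
Martingale increments are orthogonal, so $\E|Z_m|^2=\E M_m^2$ when $M$ is a martingale. Thus \eqref{eq:key} proves \eqref{eq:doobq} for $q=2$.

The same queue gives a deterministic pricing rule. A resource with cost $cx+bx^2/2$ takes part in $m+1$ planning rounds, numbered $k=0,\dots,m$. Let $X_k$ be the load booked on it after round $k$, with $X_{-1}=0$. Its price in that round is $c+M_k$, where $M_k$ is determined by \eqref{eq:Z} and
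\begin{equation}
\label{eq:price}
\frac b\kappa X_k=
\begin{cases}
M_k-\Re(\ee^{-2\ii(k+1)\alpha}Z_k),&k<m,\\
M_m,&k=m.
\end{cases}
\end{equation}
Given the earlier rounds, the right side is affine in $M_k$ with positive slope $1-\cos2\alpha$ or $1$. Hence $M_k=\psi_k(X_k)$ for a known nondecreasing affine function $\psi_k$.

The rule is chosen so that the Lyapunov function $\mathcal L_k=M_k^2-|Z_k|^2$ has an exact drift. Expanding both squares and using \eqref{eq:price} for round $k-1$, we get
\begin{equation}
\label{eq:drift}
\mathcal L_k-\mathcal L_{k-1}=\frac{2b}{\kappa}X_{k-1}(M_k-M_{k-1}),\quad 0\le k\le m.
\end{equation}

\subsection{Overall Online Algorithm}

In round $s$, request $v$ is \emph{open} if its age $k_v=s-\tau_v+m-1$ lies in $\{0,\dots,m-1\}$. A resource $e$ in slot $t$ is open if its age $k_e=s-t+m$ lies in $\{0,\dots,m\}$. The round solves the convex quadratic program
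\begin{equation}
\begin{aligned}
\textbf{P2:}\ \min_{\hat p_v\in\mathcal K_v}\ &\sum_{e\text{ open}}\int_{X_{e,k_e-1}}^{X_{e,k_e}}\big(c_e+\psi_{e,k_e}(x)\big)\,dx\\
\text{s.t. }\ &X_{e,k_e}=X_{e,k_e-1}+\sum_{v\text{ open}}g_{k_v}\hat p_v(e).
\end{aligned}
\end{equation}
All its data are known in slot $s$. Rounds with $s\le1$ are run in slot $1$.

\begin{algorithm}[t]
\caption{Sine-Weighted Buffered Average}
\label{alg}
\begin{algorithmic}[1]
\State Form blocks as in Lemma \ref{lem:block}, and set $\alpha,\kappa,g$ by \eqref{eq:sine}
\State Set $X_{e,-1}=Z_{e,-1}=M_{e,-1}=0$ for every resource
\For{$s=1-m,2-m,\dots$}
\State Solve \textbf{P2} and store $\hat p_v$ as $\hat p_v^{(k_v)}$ for each open $v$
\State Update $X,M,Z$ on the open resources
\State Commit $p_v=\sum_k g_k\hat p_v^{(k)}$ for each $v$ with $\tau_v=s$
\EndFor
\end{algorithmic}
\end{algorithm}

Each profile committed by Algorithm \ref{alg} is a convex combination of points of $\mathcal K_v$. All deadlines, power limits and energy requirements are therefore met.

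\begin{theorem}[Quadratic Costs]
\label{thm:quad}
Let $w\ge r$. For costs in $\mathcal P_2$, Algorithm \ref{alg} achieves the upper bound in
\begin{equation}
\sec^2\frac{\pi}{4\lceil w/r\rceil+2}\le\kappa^\star(\mathcal P_2)\le\sec^2\frac{\pi}{4\lfloor w/r\rfloor+2}.
\end{equation}
In particular, if $w=mr$ with integer $m$, the optimal augmentation factor and the optimal competitive ratio for convex requests both equal $\sec^2(\pi/(4m+2))$.
\end{theorem}

The proof is in Appendix \ref{app:quad}. The shape of the weights matters. That appendix also shows that, for $r=1$ and $w=m$, equal weights cannot satisfy \eqref{eq:doobq} with $q=2$ and $\kappa\le1+1/(9m)$. The sine weights give $1+O(m^{-2})$.

\section{Case Studies}
\label{sec:case}

This section evaluates two types of supply analytically. In both, ordinary EVs on one feeder already need as much extra supply as general requests, either exactly or to leading order.

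\subsection{Hard Capacities}

Let $\mathcal C$ consist of all lower semicontinuous, nondecreasing convex costs with values in $[0,\infty]$ and $f(0)=0$. The value $\infty$ represents a capacity limit. Only instances with $\OPT<\infty$ are considered.

\begin{theorem}[Capacity Threshold]
\label{thm:hard}
For all $w,r\ge1$,
\begin{equation}
\kappa^\star_{\rm EV}(\mathcal C)=\kappa^\star(\mathcal C)=1+r/w.
\end{equation}
The value is achieved by an equally weighted average of plans. If $\kappa<1+r/w$, no policy keeps $\sum_e f_e^\kappa(x_e)$ within any fixed multiple of $\OPT$ on all EV instances.
\end{theorem}

See Appendix \ref{app:hard} for the proof. The upper bound adapts the averaging argument of \cite{AFHC}. The lower bound shows that equal weights, as used in \cite{AFHC,HCCW}, are exactly optimal for this family.

\subsection{Smooth Congestion Costs}

\begin{theorem}[Inverse-Square Law]
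\label{thm:power}
Fix $\gamma>1$. As $w/r\to\infty$, both $\kappa^\star(\mathcal P_\gamma)$ and $\kappa^\star_{\rm EV}(\mathcal P_\gamma)$ equal
\begin{equation}
1+\Big(\frac{\gamma\pi^2}{32}+o(1)\Big)\frac{r^2}{w^2}.
\end{equation}
Moreover, for all $w,r\ge1$,
\begin{equation}
\label{eq:evlow}
\kappa^\star_{\rm EV}(\mathcal P_2)\ge\sec^2\frac{\pi}{4\lceil w/r\rceil+3}.
\end{equation}
\end{theorem}

Appendices \ref{app:upper} and \ref{app:lower} prove the upper and lower bounds. By Corollary \ref{cor:ratio}, the optimal competitive ratio for general convex requests is $1+(\gamma(\gamma-1)\pi^2/32+o(1))(r/w)^2$. For EV instances this expression is an upper bound on the ratio. Our matching lower bound for EVs concerns the augmentation factor.

Table \ref{tab} compares the two types of supply. To match the offline cost with 1\% extra supply, a window of $8r$ slots suffices for quadratic costs. With hard capacities, $100r$ slots are necessary.

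\begin{table}[t]
\centering
\caption{Supply factor needed with a window of $w=mr$ slots.}
\label{tab}
\begin{tabular}{lccccc}
\toprule
$m$&1&2&3&4&8\\
\midrule
$\kappa^\star(\mathcal C)$&2.000&1.500&1.333&1.250&1.125\\
$\kappa^\star(\mathcal P_2)$&1.333&1.106&1.052&1.031&1.009\\
EV bound \eqref{eq:evlow}&1.232&1.086&1.045&1.028&1.008\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:concl}

For convex charging requests, the worst-case value of an error-free forecast is given exactly by a maximal inequality for moving averages of martingales. For quadratic costs and windows that are multiples of $r$, this leads to a closed form and an optimal virtual-queue algorithm. The extra supply needed falls as $r/w$ under hard capacities and as $(r/w)^2$ under power-law congestion costs, with sharp constants even for single-feeder EVs. Open problems include the gap between $4m+2$ and $4m+3$ for EV instances, errors in the forecasts, and vehicle-to-grid operation, where profiles may be negative.

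\appendices

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

\subsection{Sufficiency}

Assume \eqref{eq:doob}, and fix the set of feeders. Merge the requests arriving in slot $\tau$ into their Minkowski sum $\mathcal K_\tau$, which is $\{0\}$ if there are none. A \emph{committing policy} chooses $p_\tau\in\mathcal K_\tau$ from the information available in slot $\tau$, splits it among the merged requests, and executes it.

The committing policies form a product of compact sets, with one factor for each slot and information state. This product is compact by Tychonoff's theorem. For each instance, \eqref{eq:ach} defines a closed subset of it. It therefore suffices to satisfy \eqref{eq:ach} on an arbitrary finite set of instances.

On such a set, the policies form a finite-dimensional compact convex set, and the cost on each instance is convex and continuous. By the minimax theorem, it suffices to show that for each prior on these instances some policy has expected augmented cost at most $\E\,\OPT$. By continuity we may assume that the prior has full support.

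Let $\mathcal G_s$ be the $\sigma$-field generated by the requests arriving by slot $s+w-1$ and the costs up to slot $s+L$. This is defined for every integer $s$. Let $x$ be the load of a committing policy with minimum expected augmented cost. Extend each cost by zero to negative arguments, which preserves convexity. The first-order optimality condition gives random subgradients $\lambda_e\in\partial f_e^\kappa(x_e)$, all nonnegative, such that
\begin{equation}
\label{eq:foc}
\E\sum_e\lambda_ex_e\le\E\sum_e\lambda_e\tilde x_e
\end{equation}
for the load $\tilde x$ of every committing policy. We use
\begin{equation*}
\tilde p_\tau=\sum_{k=0}^{w-1}g_k\,\E[p_\tau^\circ\mid\mathcal G_{\tau-w+1+k}].
\end{equation*}
This is $\mathcal G_\tau$-measurable. It lies in $\mathcal K_\tau$ because that set is convex and determined by $\mathcal G_{\tau-w+1}$.

Fix a resource $e$ in slot $t$, and put $M_i=\E[\lambda_e\mid\mathcal G_{t-L+i}]$ for $0\le i\le L$. For $\tau=t-r+j$, moving the conditional expectations onto $\lambda_e$ gives $\E[\lambda_e\tilde p_\tau(e)]=\E[\mu_jp_\tau^\circ(e)]$. Since profiles are nonnegative,
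\begin{align*}
\E[\lambda_e\tilde x_e]&\le\E\big[x_e^\circ\max_j\mu_j\big]\\
&\le\E f_e(x_e^\circ)+\E f_e^*\big(\max_j\mu_j\big)\\
&\le\E f_e(x_e^\circ)+\kappa\,\E f_e^*(\lambda_e).
\end{align*}
The last step applies \eqref{eq:doob} conditionally on $\mathcal G_{t-L}$, which determines $f_e$, and then Jensen's inequality.

Finally, $\lambda_ex_e=f_e^\kappa(x_e)+\kappa f_e^*(\lambda_e)$, and all three terms are finite. Substituting into \eqref{eq:foc} and cancelling the conjugates gives $\E\sum_ef_e^\kappa(x_e)\le\E\,\OPT$. \hfill$\square$

\subsection{Necessity}

Suppose that no $g$ satisfies \eqref{eq:doob}. We construct a random instance on which every policy violates \eqref{eq:ach} in expectation.

\emph{Step 1: One obstruction for all weights.}
A \emph{test} consists of a cost $f\in\mathcal F$, a nonnegative martingale with terminal value $\lambda=M_L$ and $\E f^*(\lambda)<\infty$, and nonnegative functions $y_0,\dots,y_r$ of its path. For $0\le k<w$, define
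\begin{equation*}
G_k=\E\sum_{j=0}^rM_{j+k}y_j,\qquad
H=\E\Big[f\Big(\sum_jy_j\Big)+\kappa f^*(\lambda)\Big].
\end{equation*}
For each $g$, some test has $\sum_kg_kG_k>H$. Indeed, take a cost and a martingale violating \eqref{eq:doob}. By the definition of $f^*$, some function $x\ge0$ of the path has $\E[x\max_j\mu_j-f(x)]>\kappa\E f^*(\lambda)$. Put $y_j=x$ at the first maximizing index and $y_j=0$ elsewhere.

The simplex of weights is compact, so finitely many tests suffice for all $g$. By the minimax theorem for matrix games, a convex combination of them has $G_k>H$ for every $k$. Make its coefficients rational and clear denominators. We obtain a finite list of tests, with repetitions, whose totals satisfy
\begin{equation}
\label{eq:obst}
\min_k\bar G_k>\bar H.
\end{equation}

In each test, perturb the initial and transition probabilities of the tree of paths to multiples of $1/D$, for a large common $D$. Keep the values of $\lambda$ and $y_j$ on the leaves, and recompute $M_i$ as conditional means of $\lambda$. By continuity, \eqref{eq:obst} persists. Now $\lambda$ and $y_j$ are functions of independent uniform \emph{seeds} $\xi_0,\dots,\xi_L\in[D]=\{1,\dots,D\}$, and $M_i=\E[\lambda\mid\xi_0,\dots,\xi_i]$.

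\emph{Step 2: The instance.}
Fix large integers $N,T$ and a small $\varepsilon>0$. Draw independent uniform symbols $\omega_s\in[N]$ for $1-L\le s\le T+r$. A \emph{labeling} is a tuple $\sigma=(\sigma_0,\dots,\sigma_L)$ of maps $\sigma_i:[N]^{i+1}\to[D]$. Let $Q$ be the number of labelings.

Create one feeder for each pair of a test in the list and a labeling. It has the cost of that test in every slot. In slot $t$, a symbol sequence $\omega$ assigns to this feeder the seeds
\begin{equation*}
\xi_i=\sigma_i(\omega_{t-L},\dots,\omega_{t-L+i}),\qquad 0\le i\le L.
\end{equation*}
For the corresponding resource $e$, write $\lambda_e(\omega)$ and $y_{e,j}(\omega)$ for the values of the test at these seeds. Also create one \emph{marker} feeder for each $o\in[N]^L$, all with a fixed cost $f_0\in\mathcal F$.

One request arrives in each slot $\tau=1,\dots,T$. For $o\in[N]^L$, let $\omega^o$ agree with $\omega$ through time $\tau-w+1$ and continue with the symbols of $o$ through time $\tau+r$. \emph{Option} $o$ is the following profile:
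\begin{itemize}
\item load $y_{e,j}(\omega^o)$ on each non-marker resource $e$ in slot $\tau+r-j$, for $0\le j\le r$;
\item load $\varepsilon$ on marker $o$ in slot $\tau$.
\end{itemize}
Let $\mathcal K_\tau$ be the convex hull of the options.

The set $\mathcal K_\tau$ depends only on the symbols through time $\tau-w+1$. Hence a policy's information in slot $t$ is a function of the symbols through time $t$. The marker loads in slot $\tau$ determine the weights placed on the options of request $\tau$. These weights are therefore functions of the symbols through time $\tau$.

\emph{Step 3: Costs.}
Price each non-marker resource at $\lambda_e(\omega)$ and each marker at zero. Suppose $\omega^o$ and $\omega$ first differ at time $\tau-w+2+k$, where $0\le k<w$. Consider slot $\tau+r-j$ and a uniformly random labeling. The two sequences receive the same seeds $\xi_0,\dots,\xi_{j+k}$ and independent seeds afterwards. Thus the average of $\lambda_e(\omega)y_{e,j}(\omega^o)$ over labelings is $\E[M_{j+k}y_j]$. The total price of option $o$ is then exactly $Q\bar G_k$.

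Given the symbols through time $\tau$, each option differs from $\omega$ by time $\tau+1$ with probability at least $1-1/N$. Prices are nonnegative. Hence every policy pays an expected price of at least $(1-1/N)Q\min_k\bar G_k$ per request.

Write $\bar H=\bar H_1+\bar H_2$, where $\bar H_1$ collects the terms with $f$ and $\bar H_2$ those with $\kappa f^*$. By $f^\kappa(x)\ge\lambda x-\kappa f^*(\lambda)$, the expected augmented cost is at least
\begin{equation*}
TQ(1-1/N)\min_k\bar G_k-(T+r)Q\bar H_2.
\end{equation*}
An offline schedule can choose, for each request, the option that agrees with $\omega$. Each non-marker load is then at most $\sum_jy_{e,j}(\omega)$, so
\begin{equation*}
\E\,\OPT\le(T+r)Q\bar H_1+Tf_0(\varepsilon).
\end{equation*}
Since $f_0(\varepsilon)\to0$, \eqref{eq:obst} makes the online bound strictly larger when $N,T$ are large and $\varepsilon$ is small. Thus $\kappa$ is not achievable. \hfill$\square$

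\section{Proof of Theorem \ref{thm:quad}}
\label{app:quad}

\emph{Upper bound.}
By Lemma \ref{lem:block}, take $r=1$ and $w=m$. Optimality in \textbf{P2} gives, for every open request,
\begin{equation*}
\sum_e(c_e+M_{e,k_e})\big(\hat p_v(e)-p_v^\circ(e)\big)\le0.
\end{equation*}
Multiply by $g_{k_v}$ and sum over rounds and requests. For a resource in slot $t$, requests arriving in slot $t-1$ have $k_e=k_v$, and those arriving in slot $t$ have $k_e=k_v+1$. Their weighted surcharges are therefore $\mu_{e,0}$ and $\mu_{e,1}$. By \eqref{eq:key},
\begin{multline}
\label{eq:sum}
\sum_e\Big[c_ex_e+\sum_{k=0}^mM_{e,k}(X_{e,k}-X_{e,k-1})\Big]\\
\le\sum_e\big[c_ex_e^\circ+\sqrt\kappa\,|Z_{e,m}|\,x_e^\circ\big].
\end{multline}
Fix a resource and drop its index. If $b=0$, then \eqref{eq:price} gives $M_k=Z_k=0$ for all $k$. If $b>0$, use summation by parts, \eqref{eq:drift}, $X_m=x$ and $M_m=bx/\kappa$:
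\begin{align*}
\sum_kM_k(X_k-X_{k-1})&=M_mX_m-\frac{\kappa}{2b}\mathcal L_m\\
&=\frac{b}{2\kappa}x^2+\frac{\kappa}{2b}|Z_m|^2.
\end{align*}
Also,
\begin{equation*}
\sqrt\kappa\,|Z_m|\,x^\circ\le\frac b2(x^\circ)^2+\frac{\kappa}{2b}|Z_m|^2.
\end{equation*}
The terms in $|Z_m|^2$ cancel in \eqref{eq:sum}, which leaves \eqref{eq:ach}.

\emph{Lower bound.}
Return to general $r$, and let $m=\lceil w/r\rceil$. Suppose $\kappa=\sec^2\alpha$ is achievable for some $\alpha\in(0,\pi/2)$. By Theorem \ref{thm:main}, some $g$ satisfies \eqref{eq:doobq} with $q=2$. Put $S(i)=\sum_{k\ge i}g_k$. Fix $\ell\in\{r,2r,\dots,mr\}$, and note that $\ell\le L$. Let
\begin{gather*}
s=S(\ell),\qquad s'=S(\ell-r),\\
A=\sqrt{\kappa-s^2},\qquad A'=\sqrt{\kappa-s'^2}.
\end{gather*}
We claim that
\begin{equation}
\label{eq:angle}
s'-s\le\sqrt{\kappa-1}\,(A+A').
\end{equation}

Consider the martingale that starts at $a=AA'/\sqrt{\kappa-1}$ and makes a single jump $\zeta$ at index $\ell$. Let $\zeta=A$ with probability $A'/(A+A')$, and $\zeta=-A'$ otherwise. It is nonnegative because $A\ge\sqrt{\kappa-1}$. We have $\mu_0=a+s\zeta$, $\mu_r=a+s'\zeta$ and $\E M_L^2=a^2+AA'$.

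Bound the maximum below by $\mu_r$ after an upward jump and by $\mu_0$ after a downward jump. Since $As'^2+A's^2=(A+A')(\kappa-AA')$,
\begin{equation*}
\E\max_j\mu_j^2\ge a^2+\frac{2aAA'(s'-s)}{A+A'}+AA'(\kappa-AA').
\end{equation*}
Together with \eqref{eq:doobq}, this gives
\begin{equation*}
\frac{2aAA'(s'-s)}{A+A'}\le(\kappa-1)a^2+(AA')^2=2(AA')^2,
\end{equation*}
which is \eqref{eq:angle}.

Write $s=\sqrt\kappa\sin\phi$ and $s'=\sqrt\kappa\sin\phi'$ with angles in $[0,\pi/2)$. Then \eqref{eq:angle} reads $\tan((\phi'-\phi)/2)\le\tan\alpha$, so $\phi'-\phi\le2\alpha$. The values $S(mr)=0$ and $S(0)=1$ have angles $0$ and $\pi/2-\alpha$. Summing the $m$ steps gives $\pi/2-\alpha\le2m\alpha$, that is, $\alpha\ge\pi/(4m+2)$. The statement on competitive ratios follows from Corollary \ref{cor:ratio}. \hfill$\square$

For equal weights with $r=1$ and $w=m$, take $s'=1$ and $s=1-1/m$ in \eqref{eq:angle}. This gives $1/m\le2\sqrt{(\kappa-1)(\kappa-1+2/m)}$, and hence $\kappa>1+1/(9m)$.

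\section{Proof of Theorem \ref{thm:hard}}
\label{app:hard}

\emph{Upper bound.}
In round $s$, solve \textbf{P1} with the original costs for only those requests that arrive in slots $s,\dots,s+w-1$. Call the resulting load $x^{(s)}$. Each request appears in $w$ rounds, the last in its arrival slot, and executes the mean of its plans. At most $w+r$ rounds use any given resource. With $\kappa=(w+r)/w$, convexity gives
\begin{equation*}
f_e^\kappa(x_e)=\kappa f_e\Big(\frac1{w+r}\sum_sx_e^{(s)}\Big)\le\frac1w\sum_sf_e(x_e^{(s)}).
\end{equation*}
For $x_e^\circ>0$, let $\theta_{s,e}$ be the fraction of $x_e^\circ$ due to the requests of round $s$. Then $\sum_s\theta_{s,e}=w$. By optimality of the round and $f_e(0)=0$,
\begin{equation*}
\sum_ef_e(x_e^{(s)})\le\sum_ef_e(\theta_{s,e}x_e^\circ)\le\sum_e\theta_{s,e}f_e(x_e^\circ).
\end{equation*}
Summing over $s$ proves \eqref{eq:ach}.

\emph{Lower bound.}
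Let $B>1$. Slots $t=1,\dots,r$ have linear price $B^t$. Slots $r+1,\dots,r+w$ are free and have capacity one. EV $j$ needs one unit, has power limit one, and is parked in slots $j,\dots,\min(j+r,w+r)$. Instance $J$ contains EVs $1,\dots,J$, where $w\le J\le w+r$. Each instance is feasible by charging on arrival.

Suppose a policy has augmented cost at most $C\cdot\OPT$. Fix $t\le r$. Through slot $t$, instances $t+w-1$ and $w+r$ are indistinguishable. In the former, EVs $j<t$ can charge on arrival, and the other $w$ EVs can use the free slots in order. Its optimum is thus at most $rB^{t-1}$, and the policy draws at most $Cr/B$ in slot $t$.

In instance $w+r$, the free slots supply at most $\kappa w$ units. Hence $w+r\le\kappa w+Cr^2/B$. Letting $B\to\infty$ gives $\kappa\ge1+r/w$. \hfill$\square$

\section{Proof of the Upper Bound in Theorem \ref{thm:power}}
\label{app:upper}

By Lemma \ref{lem:block}, Theorem \ref{thm:main} and Corollary \ref{cor:ratio}, it suffices to prove \eqref{eq:doobq} for $r=1$, $w=m$ and $\kappa=1+(\gamma\pi^2/32+o(1))/m^2$. Let $M$ be a nonnegative martingale with filtration $(\mathcal G_k)$. Put $\Phi_k=\E M_k^q$, which is nondecreasing in $k$.

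The sine weights give the right constant up to an error caused by large jumps. A small second component of the weights will absorb that error.

\begin{lemma}
\label{lem:near}
For each $\delta>0$ there is $C=C(q,\delta)$ such that, for every $m$, the weights \eqref{eq:sine} satisfy
\begin{multline*}
\E\max_j\mu_j^q\le\Phi_m+(1+\delta)\frac\gamma2\tan^2\alpha\;\Phi_0\\
+C\tan\alpha\,(\Phi_m-\Phi_0).
\end{multline*}
\end{lemma}

\begin{proof}
Condition on $\mathcal G_0$. The case $M_0=0$ is trivial, so rescale to $M_0=1$. For a $\mathcal G_m$-measurable variable $U$, define $\mathcal A_jU=\sum_kg_k\E[U\mid\mathcal G_{k+j}]$ for $j=0,1$. Then
\begin{align}
\E\max_j(\mathcal A_jU)^2&\le\sec^2\alpha\;\E U^2,\label{eq:L2}\\
\E\max_j\mathcal A_jU&\le\E U+2\tan\alpha\;\E|U|.\label{eq:L1}
\end{align}
The first bound follows from \eqref{eq:key}. For the second, write the maximum as the mean plus $|\mathcal A_0U-\mathcal A_1U|/2$. With $g_{-1}=g_m=0$, the coefficients of this difference have absolute sum $\sum_k|g_k-g_{k-1}|=2g_{m-1}\le4\tan\alpha$.

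Let $D(y)=(1+y)^q-1-qy$ for $y\ge-1$. Choose $0<\chi<q(q-1)/2$, and then $\varepsilon\in(0,1)$ with $D''\ge2\chi$ on $[-\varepsilon,\varepsilon]$. Put $a=q/(2\chi)$. Taking $\chi$ close to its upper limit and $\varepsilon$ small ensures
\begin{equation*}
\chi(a+\varepsilon)^2\le(1+\delta)\gamma/2.
\end{equation*}

Consider the Huber function
\begin{equation*}
h(y)=\min_{y_1+y_2=y}\big(y_1^2+2\varepsilon|y_2|\big).
\end{equation*}
The minimizing $y_1$ is the projection of $y$ onto $[-\varepsilon,\varepsilon]$. The function $h$ is continuously differentiable, with second derivative $2$ inside this interval and $0$ outside. Hence $D_1=D-\chi h$ is convex. It is nonnegative because it and its derivative vanish at zero. For every split $y=y_1+y_2$,
\begin{multline}
\label{eq:split}
(1+y)^q\le1-\chi a^2+\chi(a+y_1)^2\\
+\big[qy_2+2\chi\varepsilon|y_2|+D_1(y)\big],
\end{multline}
with equality for the minimizing split.

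Let $Y=M_m-1$, with minimizing split $Y_1+Y_2$. Let $U$ be the bracket in \eqref{eq:split} evaluated at these variables. Since $2\chi\varepsilon|Y_2|+D_1(Y)\le D(Y)$, we have $|U|\le(1+a/\varepsilon)D(Y)$. Apply \eqref{eq:split} to $\mu_j-1=\mathcal A_jY_1+\mathcal A_jY_2$. The bracket is convex, so Jensen's inequality gives
\begin{equation*}
\mu_j^q\le1-\chi a^2+\chi\big(\mathcal A_j(a+Y_1)\big)^2+\mathcal A_jU.
\end{equation*}
Now use \eqref{eq:L2}, \eqref{eq:L1} and the equality case of \eqref{eq:split}:
\begin{equation*}
\E\max_j\mu_j^q\le\Phi_m+\chi(a+\varepsilon)^2\tan^2\alpha+2\tan\alpha\;\E|U|.
\end{equation*}
As $\E D(Y)=\Phi_m-1$, the lemma holds with $C=2(1+a/\varepsilon)$.
\end{proof}

\begin{lemma}
\label{lem:far}
For each $\ell\ge1$ there are weights of length $\ell$ with $\E\max_j\mu_j^q\le(1+C'/\ell^2)\Phi_\ell$, where $C'$ depends only on $q$.
\end{lemma}

\begin{proof}
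Take $g_k=\frac2{\ell+1}\sin^2\frac{\pi(k+1)}{\ell+1}$ for $-1\le k\le\ell$, so that $g_{-1}=g_\ell=0$. For $0\le k\le\ell$, put $\nu_k=(g_k+g_{k-1})/2$ and $z_{jk}=g_{k-j}/\nu_k\in[0,2]$. H\"older's inequality gives
\begin{equation*}
\mu_j^q\le\Big(\sum_k\nu_kz_{jk}^\gamma\Big)^{q-1}\sum_k\nu_kM_k^q.
\end{equation*}
On $[0,2]$ we have $z^\gamma\le1+\gamma(z-1)+C_\gamma(z-1)^2$ for some constant $C_\gamma$. Also $\sum_k\nu_k=\sum_k\nu_kz_{jk}=1$, and
\begin{equation*}
\sum_k\nu_k(z_{jk}-1)^2\le\sum_k\big(\sqrt{g_k}-\sqrt{g_{k-1}}\big)^2\le\frac{2\pi^2}{(\ell+1)^2}.
\end{equation*}
The first factor in H\"older's bound is therefore $1+O(\ell^{-2})$. The second does not depend on $j$ and has mean at most $\Phi_\ell$.
\end{proof}

Fix $\delta\in(0,1)$ and let $m$ be large. Put $\ell=\lceil\delta m\rceil$, $\alpha=\pi/(4(m-\ell)+2)$ and $\eta=C\tan\alpha=O(1/m)$. On the first $\ell$ indices, use $\eta$ times the weights of Lemma \ref{lem:far}. On the remaining $m-\ell$ indices, use $1-\eta$ times the sine weights of length $m-\ell$. Apply convexity, Lemma \ref{lem:far} to $M_0,\dots,M_\ell$, and Lemma \ref{lem:near} to $M_\ell,\dots,M_m$:
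\begin{align*}
\E\max_j\mu_j^q
&\le\eta(1+C'/\ell^2)\Phi_\ell+(1-\eta)\Phi_m\\
&\quad+(1+\delta)\tfrac\gamma2\tan^2\alpha\;\Phi_\ell+\eta(\Phi_m-\Phi_\ell)\\
&\le\Big[1+\eta C'/\ell^2+(1+\delta)\tfrac\gamma2\tan^2\alpha\Big]\Phi_m.
\end{align*}
Since $\eta/\ell^2=O(m^{-3})$,
\begin{equation*}
\limsup_{m\to\infty}m^2(\kappa^\star-1)\le\frac{1+\delta}{(1-\delta)^2}\cdot\frac{\gamma\pi^2}{32}.
\end{equation*}
Letting $\delta\to0$ finishes the proof. \hfill$\square$

\section{Proof of the Lower Bounds in Theorem \ref{thm:power}}
\label{app:lower}

Let $m=\lceil w/r\rceil$. We link the first charging decision to an unseen arrival through a chain of $m$ vehicles.

\begin{lemma}
\label{lem:chain}
Let $0=s_0\le\dots\le s_m\le1$ and $a_1,\dots,a_m>1$. Then
\begin{equation}
\label{eq:chain}
\kappa^\star_{\rm EV}(\mathcal P_\gamma)\ge\min_{1\le k\le m}\frac{(a_k-s_{k-1})^q+(a_k+s_k)^q}{(a_k-1)^q+(a_k+1)^q}.
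\end{equation}
\end{lemma}

\begin{proof}
Put $\Lambda=\max_ka_k$, $t_k=1+kr$ and $E_0=1$. Define $z_k,E_k>0$ recursively by
\begin{equation*}
E_{k-1}=z_k(a_k-s_{k-1})^{q-1},\qquad E_k=z_k(a_k+s_k)^{q-1}.
\end{equation*}
For $1\le k\le m$, give slot $t_k$ the cost $f_k(x)=(\Lambda-a_k)x+z_k^{1-\gamma}x^\gamma/\gamma$. Then $f_k^*(\Lambda+u)=z_k(a_k+u)^q/q$ for $|u|\le1$. Slot $t_0$ has linear price $\Lambda$. Every other slot has linear price $\Lambda+1$.

EV $k$ is parked in slots $t_k,\dots,t_k+r$, needs exactly $E_k$, and has power limit $E_k$. Instance $+$ contains EVs $0,\dots,m$, and instance $-$ contains EVs $0,\dots,m-1$. Let $W_\pm$ be their total demands. Since $t_m>w$, a policy draws the same amount $y$ in slot $t_0$ on both instances. By Fenchel's inequality, its augmented cost on instance $\pm$ is at least
\begin{equation*}
\Lambda y+(\Lambda\pm1)(W_\pm-y)-\kappa\sum_kf_k^*(\Lambda\pm1).
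\end{equation*}
As $W_+-W_-=E_m$, the two online costs sum to at least
\begin{equation*}
\Lambda(W_++W_-)+E_m-\kappa\sum_k\frac{z_k}q\big[(a_k-1)^q+(a_k+1)^q\big].
\end{equation*}

Offline, charge each EV in its first slot in instance $+$ and in its last slot in instance $-$. The definitions of $z_k$ and $E_k$ give equality in Fenchel's inequality:
\begin{align*}
f_k(E_k)&=(\Lambda+s_k)E_k-f_k^*(\Lambda+s_k),\\
f_k(E_{k-1})&=(\Lambda-s_{k-1})E_{k-1}-f_k^*(\Lambda-s_{k-1}).
\end{align*}
The terms $s_kE_k$ telescope, so these two schedules have total cost
\begin{multline*}
\Lambda(W_++W_-)+s_mE_m\\
-\sum_k\frac{z_k}q\big[(a_k-s_{k-1})^q+(a_k+s_k)^q\big].
\end{multline*}
If $\kappa$ is below the right side of \eqref{eq:chain}, the online total is strictly larger. Then \eqref{eq:ach} fails on one of the two instances.
\end{proof}

\emph{General exponent.}
Fix $\theta\in(0,\pi/2)$. Put $u_k=\theta k/m$, $s_k=\sin u_k$ and $a_k=2(q-1)m\cos(u_k)/\theta$. Then $a_k$ is of order $m$, and $s_k-s_{k-1}=(\theta/m)\cos u_k+O(m^{-2})$, uniformly in $k$. By Taylor expansion, each ratio in \eqref{eq:chain} is
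\begin{multline*}
1+\frac{q(s_k-s_{k-1})}{2a_k}-\frac{q(q-1)(1-s_k^2)}{2a_k^2}+O(m^{-3})\\
=1+\frac{\gamma\theta^2}{8m^2}+O(m^{-3}).
\end{multline*}
Letting $m\to\infty$ and then $\theta\to\pi/2$ gives the constant $\gamma\pi^2/32$. Since $\kappa^\star_{\rm EV}\le\kappa^\star$, this and Appendix \ref{app:upper} prove the asymptotic statement.

\emph{Quadratic costs.}
Put $\beta=\pi/(4m+3)$, $A=1/\cos(3\beta/2)$ and $\theta_k=(2k-1)\beta$. Concavity of the sine gives
\begin{equation*}
1-\cos(3\beta/2)=2\sin^2(3\beta/4)\ge\tfrac98\sin^2\beta,
\end{equation*}
so $A\cos^2\beta\ge1$. Take $s_k=A\sin(2k\beta)$, which increases from $s_0=0$ to $s_m=1$, and
\begin{equation*}
a_k=\frac{s_k-s_{k-1}}{2\tan^2\beta}=\frac{A\cos^2\beta\cos\theta_k}{\sin\beta}\ge\frac{\sin(5\beta/2)}{\sin\beta}>1.
\end{equation*}
For $q=2$, the numerator in \eqref{eq:chain} minus $\sec^2\beta$ times the denominator equals
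\begin{equation*}
2\big(A^2\cos^2\theta_k+A^2\cos^2\beta\sin^2\theta_k-\sec^2\beta\big).
\end{equation*}
This is at least $2(A^2\cos^2\beta-\sec^2\beta)\ge0$. Lemma \ref{lem:chain} now gives \eqref{eq:evlow}. \hfill$\square$

\end{document}
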